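# On the Minimax Size of Sure Screening Sets in Electromagnetic Imaging

Claude

*Autonomous unpublished manuscript*

## Abstract

A sure screening procedure for magnetoencephalography returns a region that contains the active sources with high probability. Existing guarantees for beamformer screening require separated sources. We ask how small the region can be made without any separation. We consider $n$ sensors, $J$ independent Gaussian snapshots, white noise of known level, source powers bounded below, and a nondegenerate harmonic lead field such as that of a spherical head. For a fixed number $K$ of sources and $n,J\to\infty$, the minimax volume lies between two powers of $N=n\sqrt J$. Both exponents are $-(3/2+o(1))/\sqrt K$ as $K$ grows. The volume is $N^{-5/4+o(1)}$ for two sources. It is $N^{-3/(2\sqrt K)+o(1)}$ if the sources share a known orientation and $K\ge9$ is a perfect square. The lower bounds apply to every procedure that tolerates either widely unequal powers or a small fixed correlation. The upper bounds are attained by a minimum-variance beamformer that does not use $K$. They rest on a volume inequality for subspaces of harmonic functions.

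Keywords: MEG neuroimaging, beamforming, sure screening, minimax lower bound, harmonic functions, log canonical threshold

## 1. Introduction

Consider $n$ sensors that record

$$\mathbf Y(t_j)=\sum_{k}\mathbf x(r_k,m_k)\beta_k(t_j)+\boldsymbol\varepsilon(t_j),\qquad 1\le j\le J.\tag{1}$$

Here $r_k$ is an unknown location in a region $\Omega\subset\mathbb R^3$, $m_k$ encodes an orientation, $\mathbf x$ is a known lead field, and $\beta_k$ is a latent time-course. Sure screening (Fan and Lv, 2008) looks for a set $D$ that contains all the $r_k$ with high probability. Since $D=\Omega$ always does so, a procedure must be judged by the size of $D$.

Zhang (2015) studied this problem in magnetoencephalography (MEG) for the synthetic aperture magnetometry (SAM) beamformer of Robinson and Vrba (1998). His screening theorem treats two sources. It assumes $J\gg n^2\log n$ and the separation condition $\psi_n=n(1-\rho_{12}^2)\to\infty$, where $\rho_{12}$ is the coherence of the two lead field vectors. The analyses of Zhang et al. (2014) and Zhang and Liu (2015) also require separated lead fields for consistency. These results do not say what is possible when sources cluster, or whether another procedure could return a much smaller set.

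Clusters have been studied in super-resolution, where worst-case error exponents grow linearly with the number of clustered sources. See Batenkov et al. (2021) in one dimension and Diab and Batenkov (2024, 2026) in several. Peng (2026) obtained the minimax diameter of support confidence sets for a local class of coherent dictionaries. These works measure estimation errors or diameters. For $K$ sources in model (1), control of distances gives a volume exponent of order only $1/K$.

We show that the volume exponent has order $1/\sqrt K$, and we identify the leading constant. Let $V_K$ be the smallest volume that a sure screening procedure can guarantee when at most $K$ sources are active, and put $N=n\sqrt J$. Under the Gaussian model of Section 2 and the lead field conditions of Section 3.1, for fixed $K$ and $n,J\to\infty$,

$$N^{-3/(2\lfloor\sqrt K\rfloor)}\ \lesssim\ V_K\ \le\ N^{-3/(2\sqrt K+32K^{1/4}+72)+o(1)}.$$

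The exponent is determined exactly for $K=1,2$, and for perfect squares $K\ge9$ when the orientation is known. No relation between $n$ and $J$ is needed. We also give uncorrelated sources of equal power, with $\psi_n\to\infty$, for which SAM retains a volume with the same leading exponent in $n$ even when the covariance is known.

The lower bound combines a two-point test with the Taylor expansion of a cluster, a standard device in the works above. The main task is to show that no other configuration is substantially worse. For this we bound the volume of the set of dipoles whose fields lie close to a given $K$-dimensional space. The bound is a harmonic counterpart of the inequality of de Fernex et al. (2004) between the colength of an ideal and its log canonical threshold, and we borrow their strategy of degenerating to initial terms. Their inequality does not give ours. Harmonic functions are not closed under multiplication, our volume is real, and the orientation may vary with the location.

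Section 2 defines the problem and the filter. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

## 2. Methodology

### 2.1. Model and screening size

The set $\Omega$ is compact with nonempty interior. The vectors $\mathbf Y(t_j)$ are independent and $N(0,C)$, where

$$C=\mathbf X\Sigma\mathbf X^T+\sigma_0^2I_n.$$

The columns of $\mathbf X$ are $\mathbf x_k=\mathbf x(r_k,m_k)$, the source covariance $\Sigma$ is positive definite, and $\sigma_0^2>0$ is known. Each $m_k$ lies in a set $\mathcal M(r_k)$ of unit vectors, specified in Section 3.1.

The *partial power* of source $k$ is $1/(\Sigma^{-1})_{kk}$, its variance given the other sources. For uncorrelated sources this is the usual power. Fix a known $\gamma>0$. Let $\Theta$ be the class of all finite configurations whose partial powers are at least $\gamma$. No separation is imposed.

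A screening rule is a jointly measurable random set $D\subset\Omega$ computed from the data. It is *sure* on $\mathcal T\subset\Theta$ if it contains all the sources with probability at least $0.9$ under every $\theta\in\mathcal T$. Write $|D|$ for its volume. On a sieve with a uniformly random offset, $|D|$ is proportional to the expected number of retained grid points.

Define $V_K(\mathcal T)$ as the infimum of those $v$ for which some rule is sure on $\mathcal T$ and satisfies

$$P_\theta(|D|\le v)\ge1/2\quad\text{for all }\theta\in\mathcal T\text{ with at most }K\text{ sources}.$$

Thus the rule must be valid without knowing the number of sources. Put $V_K=V_K(\Theta)$.

### 2.2. Power index

Our lead fields have the form $\mathbf x(r,m)=\nabla U_n(r)m$. Here $U_n$ maps a bounded open set $\mathcal O\supset\Omega$ into $\mathbb R^n$, and $\nabla U_n$ is its Jacobian.

Let $d_n=\min\{n,\lceil\log J\rceil\}$. Let the columns of $\mathbf B$ be $d_n$ leading orthonormal eigenvectors of $\int_{\mathcal O}U_nU_n^T$. Put $\delta=(\sqrt{d_n}+\sqrt{2\log J})/\sqrt J$ and

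$$\tilde C=\frac1{(1-\delta)^2J}\sum_{j=1}^J\mathbf B^T\mathbf Y(t_j)\mathbf Y(t_j)^T\mathbf B-(1-\delta)\sigma_0^2I_{d_n}.$$

We retain the locations at which the minimum-variance power estimate reaches $\gamma$:

$$\hat D=\Big\{r\in\Omega:\ \min_{m\in\mathcal M(r)}\mathbf x(r,m)^T\mathbf B\tilde C^{-1}\mathbf B^T\mathbf x(r,m)\le1/\gamma\Big\}.$$

If $\tilde C$ is not positive definite, we set $\hat D=\Omega$. This is the estimator of Capon (1969) with beamspace reduction and negative diagonal loading. These ingredients are familiar in array processing.

## 3. Filter theory

Throughout, $K$ is fixed and $J=J_n\to\infty$ at an arbitrary rate as $n\to\infty$. Constants may depend on $K$, $\gamma$, $\sigma_0$ and the lead field model.

### 3.1. Conditions on the lead field

Let $\mathcal H_M$ be the space of real harmonic polynomials on $\mathbb R^3$ of degree at most $M$, with any fixed Euclidean norm. Its dimension is $(M+1)^2$.

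**Condition (B1):** The components of $U_n$ are harmonic on $\mathcal O$, and $\sup_{\mathcal O}\|U_n\|=O(\sqrt n)$.

**Condition (B2):** For every $M$ there is a constant $A_M$ with the following property for all large $n$. For each $r\in\Omega$ and $P\in\mathcal H_M$, some $w\in\mathbb R^n$ with $\|w\|\le A_M\|P\|/\sqrt n$ satisfies

$$w^TU_n(r+y)=\text{constant}+P(y)+O(|y|^{M+1}).$$

Condition (B2) says that the array distinguishes multipoles of any fixed order.

In spherical MEG, a dipole at $r$ with orientation $\eta$ produces a radial field at the unit vector $s$ proportional to $(r\times\eta)\cdot\nabla_r|s-r|^{-1}$ (Sarvas, 1987). Thus $m$ is the direction of $r\times\eta$, and we absorb $|r\times\eta|$ into the time-course. In electroencephalography (EEG) with a homogeneous isotropic brain compartment, the lead field is again the gradient of a harmonic map, with $m=\eta$. We consider two orientation models.

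- **Free orientation.** For EEG, $\mathcal M(r)$ is the unit sphere $S^2$. For MEG, it is $S^2\cap r^\perp$, and $0\notin\Omega$.
- **Known orientation.** All sources have the same known orientation $\eta_0$. Then $\mathcal M(r)=\{\xi(r)/|\xi(r)|\}$, where $\xi(r)=\eta_0$ for EEG and $\xi(r)=r\times\eta_0$ for MEG. We assume that $\xi\ne0$ on $\Omega$.

**Proposition 3.1.** *Let $U_n(r)=(|s_i-r|^{-1})_{i\le n}$ with $s_i\in S^2$, and let the closure of $\mathcal O$ lie in the open unit ball. Suppose that the empirical distribution of the $s_i$ converges to a measure whose support contains a spherical cap. Then (B1) and (B2) hold.*

### 3.2. Lower bounds for the screening size

Let $\Theta^{\rm u}\subset\Theta$ consist of the configurations with uncorrelated sources. Let $\Theta^{\rho,\Gamma}\subset\Theta$ consist of those with powers at most $\Gamma$ and correlations at most $\rho$ in absolute value.

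**Theorem 3.1.** *Assume (B1), with either orientation model, and put $L=\lfloor\sqrt K\rfloor$. Let $\mathcal T=\Theta^{\rm u}$, or let $\mathcal T=\Theta^{\rho,\Gamma}$ with $0<\rho\le1$ fixed and $\Gamma$ a sufficiently large constant. There is $c>0$ such that, for all large $N$, some $\theta_0\in\mathcal T$ with at most $K$ uncorrelated sources of equal power satisfies*

$$P_{\theta_0}\big(|D|\ge cN^{-3/(2L)}\big)\ge0.6$$

*for every rule $D$ that is sure on $\mathcal T$. For $K=2$, the same holds with $cN^{-5/4}$.*

The next example concerns the SAM index computed from the exact covariance,

$$\mathrm{SAM}(r)=\max_{m\in\mathcal M(r)}\frac{\mathbf x(r,m)^TC^{-1}\mathbf x(r,m)}{\mathbf x(r,m)^TC^{-2}\mathbf x(r,m)}.$$

Let $\psi_n$ be the smallest squared distance from a column of $\mathbf X$ to the span of the others. For two columns of norm $\sqrt n$, this is Zhang's separation parameter.

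**Proposition 3.2.** *Assume (B1) and (B2), and fix an integer $L\ge2$. There are $L^2$ uncorrelated sources of power $\gamma$, with $\psi_n\asymp n^{1/(2L-1)}$, such that $\mathrm{SAM}(r)\gtrsim\psi_n$ throughout a ball of volume $\asymp n^{-3/(2L-1)}$.*

**Remark 3.1.** The thresholds in Zhang (2015) are $\sigma_0^2(1+h_n)$ with $h_n=o(\psi_n)$, and each of them eventually retains this whole ball. The condition $\psi_n\to\infty$ therefore does not keep the SAM set as small for many sources as for two.

### 3.3. Upper bounds for the screening size

Let $\ell_K$ be the smallest of the following numbers that applies:

1. $K$;
2. $6/5$, if $K=2$;
3. $\sqrt K+16K^{1/4}+36$;
4. $\sqrt K$, if the orientation is known and $K\ge9$.

For a subspace $\mathcal V\subset\mathbb R^n$, define

$$E(\mathcal V,\epsilon)=\{r\in\Omega:\ \mathrm{dist}(\mathbf x(r,m),\mathcal V)\le\epsilon\sqrt n\ \text{ for some }m\in\mathcal M(r)\}.$$

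**Theorem 3.2.** *Assume (B1) and (B2), and fix $\ell>\ell_K$. There are $n_0$ and $\epsilon_0>0$ such that*

$$|E(\mathcal V,\epsilon)|\le\epsilon^{3/\ell}$$

*whenever $n\ge n_0$, $0<\epsilon\le\epsilon_0$ and $\dim\mathcal V\le K$.*

**Theorem 3.3.** *Assume (B1) and (B2), and fix $\ell>\ell_K$. For all large $n$ and every $\theta\in\Theta$, the following hold together with probability at least $1-2/J$. The set $\hat D$ contains every source. If there are at most $K$ sources, then $|\hat D|\le N^{-3/(2\ell)}$.*

Theorems 3.1 and 3.3 immediately give the main result.

**Corollary 3.1.** *Assume (B1) and (B2). Let $\mathcal T$ be $\Theta$ or either class in Theorem 3.1. Then*

$$N^{-3/(2\lfloor\sqrt K\rfloor)}\lesssim V_K(\mathcal T)\le N^{-3/(2\ell_K)+o(1)}.$$

*Moreover, $V_1(\mathcal T)=N^{-3/2+o(1)}$ and $V_2(\mathcal T)=N^{-5/4+o(1)}$. If the orientation is known and $K\ge9$ is a perfect square, then $V_K(\mathcal T)=N^{-3/(2\sqrt K)+o(1)}$.*

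**Remark 3.2.** Volume and distance have different worst cases. Applied to $K$ collinear sources with univariate interpolation, the proof of Theorem 3.1 forces a sure rule to retain, with probability at least $0.8$, a point at distance $\asymp N^{-1/(2K)}$ from every source. For large $K$, a ball of that radius has a far greater volume than the whole of $\hat D$.

## 4. Discussion and conclusion

Without separation, the worst-case size of a sure screening set is governed by $n\sqrt J$ and by the square root of the number of sources. A minimum-variance beamformer attains the leading constant in the exponent, and no procedure that is sure on the classes above can improve on it.

The results have four limitations. First, $K$ is fixed, and the proof gives no explicit $n_0$ or $\epsilon_0$. Second, for free orientation and $K\ge3$ the two exponents agree only to leading order in $K$, and the gap is wide for small $K$. Third, Theorem 3.1 does not cover rules that are valid only when the sources are exactly uncorrelated and also have bounded powers. Finally, we assume independent Gaussian snapshots and a known noise level, whereas Zhang (2015) allows mixing processes. The upper bound uses the sampling model only through the covariance inequality (7) below.

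## Appendix

For $F$ holomorphic near $0\in\mathbb C^3$, let $c_0(F)$ be the supremum of those $c$ for which $|F|^{-2c}$ is integrable near $0$. We use three published results.

**Fact 1** (Demailly and Kollár, 2001, Theorem 0.2(3)). If holomorphic functions $F_i$ converge to $F$ uniformly near $0$ and $0<c<c_0(F)$, then $|F_i|^{-2c}\to|F|^{-2c}$ in $L^1$ on some neighborhood of $0$. In particular, $\liminf c_0(F_i)\ge c_0(F)$.

**Fact 2** (Yomdin, 1987; Gromov, 1987; see Binyamini and Novikov, 2019, Section 1.1). A three-dimensional semialgebraic subset of a fixed cube is the union of the images of finitely many $C^p$ maps defined on $(0,1)^3$. Their number and their $C^p$ norms are bounded in terms of $p$, the cube, and the number and degrees of the polynomials defining the set.

**Fact 3** (Davidson and Szarek, 2001, Theorem II.13). For $d\le J$, the singular values of a $J\times d$ standard Gaussian matrix all lie within $\sqrt d+t$ of $\sqrt J$ with probability at least $1-2e^{-t^2/2}$.

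Dot products of complex vectors are bilinear.

**Lemma A.1.** *For $0\ne m\in\mathbb C^3$, the operator $m\cdot\nabla$ maps the complex homogeneous harmonic polynomials of degree $j+1$ onto those of degree $j$, with a two-dimensional kernel. Moreover, if (B2) holds, $r\in\Omega$ and $\xi(r)\neq0$, then every $P\in\mathcal H_M$ is the degree $M$ Taylor polynomial at $r$ of $\xi\cdot\nabla(w^TU_n)$ for some $\|w\|\lesssim\|P\|/\sqrt n$, for all large $n$.*

*Proof.* The target space is spanned by the powers $(a\cdot y)^j$ with $a\cdot a=0$. By density we may require $a\cdot m\ne0$, and each such power is in the image. The two spaces have dimensions $2j+3$ and $2j+1$.

The operator $\xi\cdot\nabla$ generates translations or rotations, so it preserves harmonicity. In coordinates centered at $r$, it is $\xi(r)\cdot\nabla$ plus an operator that preserves degree. We can therefore solve $\xi\cdot\nabla\tilde P=P+O(|y|^{M+1})$ degree by degree with $\tilde P\in\mathcal H_{M+1}$. Now apply (B2) to $\tilde P$. ∎

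Use the coordinates $\omega=y_1+iy_2$, $\omega'=y_1-iy_2$, $z=y_3$ on $\mathbb C^3$. Give the monomial $\omega^a\omega'^{a'}z^b$ the *weight* $(d,\nu)=(a+a'+b,\,a-a')$. The operators

$$\mathcal D_1=\omega\partial_\omega+\omega'\partial_{\omega'}+z\partial_z,\qquad \mathcal D_2=\omega\partial_\omega-\omega'\partial_{\omega'}$$

multiply it by $d$ and $\nu$ respectively. Write $\nu_\pm=\max(\pm\nu,0)$. For each weight $\lambda=(d,\nu)$ with $|\nu|\le d$ there is, up to scale, one harmonic polynomial of that weight. It is the solid harmonic

$$Y_\lambda=\omega^{\nu_+}\omega'^{\nu_-}z^{b}\prod_s(z^2-\zeta_s\omega\omega'),\qquad b\in\{0,1\}.\tag{2}$$

The $\zeta_s$ are positive and distinct, because the zeros of a Gegenbauer polynomial are simple, symmetric and in $(-1,1)$.

Fix an integer $k\ge0$ and put $q=\binom{k+2}2$. Call a set of $q$ weights *admissible* if no nonzero polynomial in $(d,\nu)$ of degree at most $k$ vanishes on it. The next lemma is the source of the constant $3/\sqrt K$.

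**Lemma A.2.** *Let $\tau>\sqrt K+3k$, $\tau\ge3$ and $M\ge2\tau$. Let $\Lambda$ contain all but at most $K$ of the weights with $d\le M$. Then there are admissible sets $\mathcal A_1,\dots,\mathcal A_p\subset\Lambda$, possibly repeated, such that*

$$F_0=\prod_{s=1}^p\prod_{\lambda\in\mathcal A_s}Y_\lambda\qquad\text{satisfies}\qquad c_0(F_0)\ge\frac3{pq\tau}.$$

*Proof.* Choose $\tau_1$ with $\sqrt K+3k<\tau_1<\tau$. For a weight $\lambda$, put $j=d-|\nu|$ and

$$f(\lambda)=(3\nu_+,\ 3\nu_-,\ j+2\nu_+,\ j+2\nu_-).$$

*Step 1.* We show that for each probability vector $\pi\in\mathbb R^4$, some admissible subset of $\Lambda$ has $\pi\cdot f\le\tau_1$ at all its points.

We have $\pi\cdot f=\alpha_+\nu_++\alpha_-\nu_-+\alpha_0j$, where the coefficients are nonnegative, sum to $3$, and satisfy $\alpha_0\le1$. Raise any coefficient below $1/2$ to $1/2$. Then

$$S:=\frac1{2\alpha_0}\Big(\frac1{\alpha_+}+\frac1{\alpha_-}\Big)\ge1.$$

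Indeed, if nothing was raised, then $S\ge2/(\alpha_0(3-\alpha_0))\ge1$. If $\alpha_+$ or $\alpha_-$ was raised, then $S\ge1/\alpha_0\ge1$. If only $\alpha_0$ was raised, then $S\ge4/3$.

Let $\Lambda_1$ be the set of weights at which the raised form is at most $\tau_1$. They all have $d\le2\tau_1\le M$. Suppose that $\Lambda_1\cap\Lambda$ has no admissible subset. Then a nonzero polynomial $g$ of degree at most $k$ vanishes on it, so $g$ is nonzero at no more than $K$ points of $\Lambda_1$.

The polynomial $g$ vanishes identically on at most $k$ lines $\nu=\text{constant}$ and has at most $k$ zeros on each other such line. Since $\alpha_0\le1$, each of these other lines contains at least

$$H(\nu)=(\tau_1-k-\alpha_+\nu_+-\alpha_-\nu_-)_+/\alpha_0$$

points of $\Lambda_1$ at which $g\ne0$. The function $H$ is convex on each half-line, so the trapezoidal rule gives $\sum_{\nu\in\mathbb Z}H(\nu)\ge\int H=S(\tau_1-k)^2$. Also $H\le2(\tau_1-k)$. The number of points of $\Lambda_1$ with $g\ne0$ is thus at least

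$$(\tau_1-k)^2-2k(\tau_1-k)=(\tau_1-k)(\tau_1-3k)>K.$$

This is a contradiction.

*Step 2.* By Step 1 and the minimax theorem, some mixture of admissible subsets of $\Lambda$ gives every coordinate of $f$ a mean of at most $\tau_1$. Rational approximation yields $\mathcal A_1,\dots,\mathcal A_p$ over which each coordinate sums to at most $pq\tau$. By (2),

$$F_0=\omega^{a_+}\omega'^{a_-}z^b\prod_s(z^2-\zeta_s\omega\omega')^{e_s}$$

with distinct $\zeta_s>0$. Writing $a=\max(a_+,a_-)$, we have

$$b\le pq,\qquad e_s\le pq,\qquad 3a\le pq\tau,\qquad 2a+b+2\sum_s e_s\le pq\tau.$$

Let $0<c<3/(pq\tau)$. On the unit polydisc, replacing both $a_\pm$ by $a$ only increases $|F_0|^{-2c}$. The image of Lebesgue measure on the unit bidisc under $(\omega,\omega')\mapsto\omega\omega'$ has density $2\pi\log(1/|\omega\omega'|)$. Substituting $\omega\omega'=t^2$ therefore bounds $\int|F_0|^{-2c}$ by a constant times

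$$\int_{|t|,|z|<1}\log(1/|t|)\,|t|^{-2(2ca-1)}\,|z|^{-2cb}\prod_{s,\pm}|z\pm\sqrt{\zeta_s}\,t|^{-2ce_s}.$$

The linear forms here are pairwise nonproportional. Their exponents $2ca-1$, $cb$ and $ce_s$ are each less than $1$. The sum over all the forms is $c(2a+b+2\sum e_s)-1<2$. The logarithm can be absorbed by slightly increasing the first exponent. Polar coordinates in $\mathbb C^2$ now show that the integral is finite. ∎

The next lemma passes from real volume to complex volume by Yomdin's method of subdividing smooth charts. Let $g_u(y,m)$ denote either $u(y)$ throughout or $m\cdot\nabla u(y)$ throughout.

**Lemma A.3.** *Let $\mathcal U\subset\mathbb C^3$ be an open ball and $B_0\subset\mathcal U$ a closed real ball. Consider a fixed number of holomorphic functions $u$ on $\mathcal U$, real at real points, which may depend on $\epsilon$ but are uniformly bounded. Let $E\subset B_0$ have $|E|\gtrsim\epsilon^3$. Suppose that for each $y\in E$ some $m\in S^2$ gives $|g_u(y,m)|\lesssim\epsilon$ for all these $u$.*

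*Fix $0<\kappa<1$. As $\epsilon\to0$, there are real polynomial maps $\Psi,\mu:\mathbb C^3\to\mathbb C^3$ of bounded degree, a closed complex ball $Q$ with real center and fixed radius, and a number $v$ with $\epsilon^\kappa|E|\lesssim v\le1$, such that on $Q$:*

*(a) $(\Psi,\mu)$ stays within $o(1)$ of a point of $B_0\times S^2$;*

*(b) $|\det D\Psi|\asymp v$;*

*(c) $g_u(\Psi,\mu)=O(\epsilon)$ for all the given $u$.*

*If $Q'$ is the concentric ball of half the radius, then $\Psi(Q')$ has six-dimensional volume $\gtrsim v^2$.*

*Proof.* Put $h=\epsilon^{\kappa/6}$ and fix an integer $p_0\ge24/\kappa$, so that $h^{p_0}\le\epsilon^4$. Some closed cube $I$ of side $h$ has $|E\cap I|\gtrsim h^3|E|$. Let $\tilde u$ be the degree $p_0$ Taylor polynomial of $u$ at the center of $I$. Within complex distance $O(h)$ of $I$, it differs from $u$ by $O(\epsilon^4)$ in $C^1$.

For a large constant $A$, consider the compact set of $(y,m)\in I\times S^2$ with $|g_{\tilde u}(y,m)|\le A\epsilon$ for all $u$. Its projection to the $y$ variable contains $E\cap I$. Over each $y$, keep only the lexicographically smallest $m$. By quantifier elimination, the resulting graph is a three-dimensional semialgebraic set of bounded complexity.

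Apply Fact 2 with smoothness $p_0+1$. Cut each parameter cube into $O(h^{-3})$ cubes of side $\asymp h$, and rescale these to unit size. By the area formula, one of the resulting maps $(\Psi_0,\mu_0)$ has

$$\int|\det D\Psi_0|\gtrsim h^6|E|=\epsilon^\kappa|E|.$$

Its derivatives of order $j$ are $O(h^j)$ for $1\le j\le p_0+1$. Let $(\Psi,\mu)$ be its degree $p_0$ Taylor polynomial at the center of the unit cube. This polynomial varies by $O(h)$ on any fixed complex ball, which gives (a).

The $C^1$ approximation error on the unit cube is $O(\epsilon^4)=o(\epsilon^\kappa|E|)$. Hence $v=\max_{[0,1]^3}|\det D\Psi|$ satisfies $\epsilon^\kappa|E|\lesssim v\lesssim h^3$.

The polynomial $g_{\tilde u}(\Psi,\mu)$ has bounded degree and is $O(\epsilon)$ on the unit cube. By equivalence of norms it is $O(\epsilon)$ on any fixed complex ball, which gives (c). For the same reason, the gradient of $\det D\Psi$ is $O(v)$ there. So (b) holds on a ball $Q$ of small fixed radius about a point where $v$ is attained.

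By (b) and Bézout's theorem, each fiber of $\Psi$ has at most $p_0^3$ points in $Q$. The volume of $\Psi(Q')$ is therefore at least $p_0^{-3}\int_{Q'}|\det D\Psi|^2\gtrsim v^2$. ∎

To eliminate the unknown orientation we use the generalized Wronskian

$$\Phi(u_1,\dots,u_q)=\det\big(\mathcal D_1^a\mathcal D_2^bu_s\big)_{a+b\le k,\ 1\le s\le q}.$$

**Lemma A.4.** *In Lemma A.3, suppose that the functions are harmonic and $g_u=m\cdot\nabla u$. Let $k\ge2$, and let $u_1,\dots,u_q$ be complex linear combinations of these functions with bounded coefficients. Then*

$$|\Phi(u_1,\dots,u_q)|\lesssim(\epsilon v^{-k})^{q-2k-1}\quad\text{on }\Psi(Q').$$

*Proof.* Use $y=\Psi(s)$ as a local coordinate on $Q$. In the $s$ variables, each $\partial/\partial y_i$ has holomorphic coefficients of size $O(1/v)$ on all of $Q$. Let $u$ be any of $u_1,\dots,u_q$. Cauchy's estimates on successively smaller balls give

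$$|\partial_y^\alpha\mu|\lesssim v^{-|\alpha|},\qquad|\partial_y^\alpha(\mu\cdot\nabla u)|\lesssim\epsilon v^{-|\alpha|}\qquad\text{on }Q',\quad|\alpha|\le k.$$

Fix a point of $Q'$, and let superscripts denote homogeneous Taylor components in $y$ at its image. Let $\Pi_j$ be a fixed projection from the homogeneous polynomials of degree $j$ onto the harmonic ones. For $0\le j<k$,

$$\mu^{(0)}\cdot\nabla u^{(j+1)}+\Pi_j\sum_{i=1}^j\mu^{(i)}\cdot\nabla u^{(j+1-i)}=O(\epsilon v^{-j}).\tag{3}$$

Let $\mathcal N$ be the space of complex harmonic polynomials of degree at most $k$ for which all the left sides vanish. By Lemma A.1, each positive degree contributes two free parameters, so $\dim\mathcal N=2k+1$. This space does not depend on $u$.

By (a), $\mu^{(0)}\cdot\nabla$ has bounded right inverses. Solving recursively with the actual right sides of (3) gives a particular solution whose component of degree $j+1$ is $O(\epsilon v^{-j})$. Hence the degree $k$ Taylor polynomial of each $u_s$ is within $O(\epsilon v^{-k})$ of $\mathcal N$.

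The columns of the matrix defining $\Phi$ are the images of these Taylor polynomials under one bounded linear map. The matrix is thus bounded and within $O(\epsilon v^{-k})$ of a matrix of rank at most $2k+1$. Multiplying its singular values gives the result. ∎

**Proof of Proposition 3.1.** Condition (B1) is immediate. Expand $|s-r-y|^{-1}$ in solid harmonics of $y$. The coefficients are the exterior multipole fields centered at $r$, viewed as functions of $s$.

Suppose a finite linear combination of them vanishes on a cap. It then vanishes on $S^2$ by analyticity, outside $S^2$ by the maximum principle, and everywhere off $r$ by analytic continuation. So the combination is trivial.

The Gram matrix of the multipoles of order at most $M$, under the limiting sensor distribution, is therefore positive definite, uniformly in $r\in\Omega$. By equicontinuity, the empirical Gram matrices converge to it uniformly. The minimum-norm $w$ with the prescribed Taylor coefficients then satisfies (B2). ∎

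**Proof of Theorem 3.1.** Choose an interior point $r_0$ of $\Omega$. In the free orientation model, also choose $\eta_0$ with $\xi(r_0)\ne0$. All sources below have $m=\xi/|\xi|$, and we write $\mathbf x(r)$ for their lead field. The map $G=\nabla U_n\,\xi=|\xi|\mathbf x$ is harmonic. Near $r_0$, its derivatives of each fixed order are $O(\sqrt n)$.

Choose $L^2$ points $y_k$ in the unit ball at which interpolation from $\mathcal H_{L-1}$ is uniquely solvable. Let $P_k$ be the Lagrange basis. Place the sources at $r_k=r_0+\Delta y_k$, where $\Delta=\epsilon^{1/L}$ is small. Taylor's theorem gives

$$G(r_0+\Delta y)=\sum_kP_k(y)G(r_k)+O(\sqrt n\,\Delta^L),\qquad|y|\le1.$$

Thus there is a constant $A\ge1$ such that

$$\mathbf x(r)=\mathbf Xb+\mathbf e,\qquad\|b\|\le A,\qquad\|\mathbf e\|\le A\epsilon\sqrt n\tag{4}$$

for all $r$ in a ball $\mathcal S$ of volume $\asymp\epsilon^{3/L}$.

For $K=2$, use instead two sources at distance $\sqrt\epsilon$, and let $\mathcal S$ be the $\epsilon$-neighborhood of the segment joining them. Linear interpolation gives (4), now with $|\mathcal S|\asymp\epsilon^{5/2}$.

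Set $\epsilon^2=\sigma_0^2/(16A^2\gamma N)$. Let $\theta_0$ have these sources with $\Sigma=\Gamma_0I$, and let $C$ be its sensor covariance. For each $r\in\mathcal S$ we construct $\theta_r\in\mathcal T$ that has a source at $r$ and sensor covariance $C+\mathbf a\mathbf a^T$, where

$$t:=\mathbf a^TC^{-1}\mathbf a\le1/(4\sqrt J).$$

*The class $\Theta^{\rm u}$.* Take $\Gamma_0=16A^2\gamma\sqrt J$, and add an independent source of power $\gamma$ at $r$. By (4),

$$t=\gamma\,\mathbf x(r)^TC^{-1}\mathbf x(r)\le2\gamma\big(\|b\|^2/\Gamma_0+\|\mathbf e\|^2/\sigma_0^2\big)\le1/(4\sqrt J).$$

*The class $\Theta^{\rho,\Gamma}$.* Take $\Gamma_0=2\gamma A^2/\rho^2$. Place at $r$ a source $\beta_0\sim N(0,2\gamma)$ independent of the original source vector $\beta$, and replace $\beta$ by $\beta-b\beta_0$. Then $\mathbf a=\sqrt{2\gamma}\,\mathbf e$, so $t\le1/(8\sqrt J)$. The original sources have partial power $\Gamma_0$. The new one has partial power $(1/(2\gamma)+\|b\|^2/\Gamma_0)^{-1}\ge\gamma$. All correlations are at most $\rho$ in absolute value, and all powers are at most $2\Gamma_0$. So $\Gamma\ge2\Gamma_0$ suffices.

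In both cases the Kullback–Leibler divergence of the data under $\theta_r$ from the data under $\theta_0$ is

$$\tfrac J2\{t-\log(1+t)\}\le Jt^2/4\le1/64.$$

By Pinsker's inequality, the total variation distance is below $0.1$. Hence $P_{\theta_0}(r\in D)\ge0.8$ for every $r\in\mathcal S$, and $E_{\theta_0}|\mathcal S\setminus D|\le0.2|\mathcal S|$. Markov's inequality gives $P_{\theta_0}(|D|\ge|\mathcal S|/2)\ge0.6$. ∎

**Proof of Proposition 3.2.** Use the same $L^2$ sources with $\Sigma=\gamma I$ and $\Delta=n^{-1/(2L-1)}$. Let $s_{\min}$ be the smallest singular value of $\mathbf X$.

Apply Lemma A.1 to the polynomials $\Delta^{L-1}P_k(y/\Delta)$, which have bounded norms. This gives $\|w_k\|\lesssim n^{-1/2}$ such that the matrix $(w_k^TG(r_j))$ equals $\Delta^{L-1}(I+O(\Delta))$. Hence $s_{\min}\gtrsim\sqrt n\Delta^{L-1}$. Conversely, some nontrivial combination of the evaluations at the $y_k$ annihilates $\mathcal H_{L-2}$, so Taylor's theorem gives $s_{\min}\lesssim\sqrt n\Delta^{L-1}$. Therefore $\psi_n\asymp s_{\min}^2\asymp1/\Delta$.

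On $\mathcal S$, (4) holds with $\|\mathbf e\|^2\lesssim n\Delta^{2L}=\Delta$. Also $\|C^{-1}\mathbf X\|\le1/(\gamma s_{\min})$. Thus $\mathbf x^TC^{-2}\mathbf x\lesssim\Delta$. Condition (B2) with $M=1$ gives $\|\mathbf x\|^2\gtrsim n$, so $\mathbf x^TC^{-1}\mathbf x\ge\|\mathbf x\|^2/\|C\|\gtrsim1$. It follows that $\mathrm{SAM}\gtrsim1/\Delta$ on the ball $\mathcal S$, whose volume is $\asymp\Delta^3$. ∎

**Proof of Theorem 3.2.** We treat the four cases in the definition of $\ell_K$. In cases 1–3 we use only that $m$ is a unit vector.

*Step 1: localization.* Suppose the theorem fails. Then there are $n_i\to\infty$, $\epsilon_i\to0$ and $\mathcal V_i$ such that $E_i=E(\mathcal V_i,\epsilon_i)$ has $|E_i|>\epsilon_i^{3/\ell}$. We pass to subsequences freely. The uniform distributions on $E_i$ converge weakly. Choose $r_0\in\Omega$ in the support of the limit, and use the coordinate $y=r-r_0$. Every fixed ball $B_0$ about $0$ then has $|E_i\cap B_0|\gtrsim\epsilon_i^{3/\ell}$.

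Fix a sufficiently large $M$, depending only on $K$ and $\ell$. Applying (B2) or Lemma A.1 to a basis gives linear maps $P\mapsto w_i(P)$ on $\mathcal H_M$, with $\|w_i(P)\|\lesssim\|P\|/\sqrt{n_i}$, and harmonic functions

$$T_iP=P+O(|y|^{M+1}).$$

In cases 1–3, $T_iP$ is $w_i(P)^TU_{n_i}$ plus a constant, and we put $g_u=m\cdot\nabla u$. In case 4, $T_iP=\xi\cdot\nabla(w_i(P)^TU_{n_i})$, and we put $g_u=u$.

By (B1) and the Poisson formula, these functions extend holomorphically to a fixed complex ball $\mathcal U$ about $0$, where they are $O(\|P\|)$. By Montel's theorem we may assume that $T_i\to T$ locally uniformly there.

The spaces $W_i=\{P:w_i(P)\perp\mathcal V_i\}$ have codimension at most $K$. We may assume that they converge to a space $W$ of codimension at most $K$. For each $y\in E_i$, a single unit vector $m$ satisfies

$$|g_{T_iP}(y,m)|\lesssim\epsilon_i\|P\|\quad\text{for all }P\in W_i.$$

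For any small fixed $B_0$ and $\kappa$, apply Lemma A.3 to $E_i\cap B_0$ and the images of an orthonormal basis of $W_i$. Dropping the index from $\epsilon$, we obtain $\Psi,\mu,Q$ and $v\gtrsim\epsilon^{\kappa+3/\ell}$. Fix $\ell'$ with $\ell_K<\ell'<\ell$. It suffices to show, for a suitable $B_0$, that

$$v\lesssim\epsilon^{3/\ell'},\tag{5}$$

since this is a contradiction when $\kappa<3/\ell'-3/\ell$.

*Step 2: case 1.* The map taking $P$ to the degree $M$ Taylor polynomial of $T_iP$ at a real point $y_0$ is $I+O(|y_0|)$. For small $B_0$, we can therefore prescribe that Taylor polynomial, with bounded cost in $\|P\|$, at any point of $\Psi(Q\cap\mathbb R^3)$.

Let $R=o(1)$ be the diameter of this connected set. It contains points $y_0,\dots,y_K$ with $|y_j-y_0|=jR/K$. Let $m_j$ be the corresponding values of $\mu$. There are $P_0,\dots,P_K\in\mathcal H_{K+1}$ with

$$m_j\cdot\nabla P_s\big((y_j-y_0)/R\big)=\mathbf 1\{j=s\}.$$

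To construct them, choose $a\in\mathbb C^3$ with $a\cdot a=0$ such that the $a\cdot y_j$ are distinct and the $a\cdot m_j$ are nonzero. Interpolate the derivative of a univariate polynomial in $a\cdot y$, and take real parts. By compactness of the rescaled configurations, the $P_s$ can be chosen with bounded norms.

Prescribe the Taylor polynomials $R^{K+1}P_s((y-y_0)/R)$ at $y_0$. Some combination $u$ of the resulting $K+1$ functions, with a unit coefficient vector $b$, lies in $T_iW_i$. It satisfies $m_j\cdot\nabla u(y_j)=R^K(b_j+O(R))$ for each $j$. By Lemma A.3(c), $R^K\lesssim\epsilon$. Since $\Psi$ has bounded degree,

$$\|D\Psi\|\lesssim R\lesssim\epsilon^{1/K}\quad\text{on }Q.\tag{6}$$

Hence $v\lesssim\epsilon^{3/K}$, which proves (5).

*Step 3: case 2.* Let $(y_0,m_0)$ be the value of $(\Psi,\mu)$ at the center of $Q$. Prescribe four Taylor polynomials at $y_0$. The first is $m_0\cdot(y-y_0)$. The others are homogeneous harmonic quadratics in $y-y_0$, with bounded Hessians $H_j$ such that $H_1m_0,H_2m_0,H_3m_0$ is the standard basis. These exist by Lemma A.1.

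Since $K=2$, a two-dimensional space of coefficients $(b_0,b)\in\mathbb R\times\mathbb R^3$ gives functions $u\in T_iW_i$. For a unit vector in this space, the value and the gradient of $g_u(\Psi,\mu)$ at the center are $O(\epsilon)$, by (c) and Cauchy's estimate. That is,

$$b_0|m_0|^2=O(\epsilon),\qquad b_0m_0^TD\mu+b^TD\Psi=O(\epsilon).$$

So $b^TD\Psi=O(\epsilon\|b\|)$ on a two-dimensional space of vectors $b$, and two singular values of $D\Psi$ at the center are $O(\epsilon)$. The third is $O(\sqrt\epsilon)$ by (6). Thus $v\lesssim\epsilon^{5/2}$, which proves (5).

*Step 4: cases 3 and 4.* In case 3, take $k=\lfloor K^{1/4}\rfloor+1$ and $q'=q-2k-1=k(k-1)/2$. Then $q/q'\le1+10/k$, and

$$(q/q')(\sqrt K+3k)+3k\le\sqrt K+10\sqrt K/k+6k+30\le\ell_K.$$

In case 4, take $k=0$ and $q=q'=1$. In both cases we can choose $\tau'>\tau>\sqrt K+3k\ge3$ with

$$(q/q')\tau'+3k\le\ell'.$$

Order the weights $(d,\nu)$ lexicographically. Call the nonzero component of lowest weight of a power series its *initial part*. Initial parts multiply. By Gaussian elimination, for all but at most $K$ weights $\lambda$ with $d\le M$, some $P_\lambda\in W\otimes\mathbb C$ has initial part $Y_\lambda$. The function $TP_\lambda$ has the same initial part.

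Apply Lemma A.2 to this set of weights, and put

$$F=\prod_{s=1}^p\Phi\big((TP_\lambda)_{\lambda\in\mathcal A_s}\big).$$

The operators $\mathcal D_1,\mathcal D_2$ act on $Y_{(d,\nu)}$ by the scalars $d,\nu$. By multilinearity, the initial part of the $s$th factor is

$$\det(d^a\nu^b)_{a+b\le k,\ (d,\nu)\in\mathcal A_s}\ \prod_{\lambda\in\mathcal A_s}Y_\lambda,$$

where the determinant is nonzero by admissibility. So the initial part of $F$ is a nonzero multiple of $F_0$.

The number $c_0$ is unchanged by invertible linear substitutions and by nonzero constant factors. Substituting $y\mapsto ty$, normalizing, and letting $t\to0$ takes $F$ to its lowest homogeneous part. Doing the same with $(\omega,\omega',z)\mapsto(t\omega,\omega'/t,z)$ takes that polynomial to a multiple of $F_0$. Two applications of Fact 1 give

$$c_0(F)\ge c_0(F_0)\ge3/(pq\tau).$$

Choose $P_{\lambda,i}\in W_i\otimes\mathbb C$ converging to $P_\lambda$. Define $F_i$ like $F$, with $T_iP_{\lambda,i}$ in place of $TP_\lambda$. Then $F_i\to F$ uniformly near $0$. Put $c=3/(pq\tau')$. By Fact 1, the integrals of $|F_i|^{-2c}$ over some fixed complex neighborhood of $0$ are bounded for large $i$. Choose $B_0$ inside this neighborhood, which then contains $\Psi(Q')$ for large $i$.

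On $\Psi(Q')$ we have $|F_i|\lesssim(\epsilon v^{-k})^{pq'}$. This follows from Lemma A.4 in case 3 and from Lemma A.3(c) in case 4. Since $\Psi(Q')$ has volume $\gtrsim v^2$,

$$v^2(\epsilon v^{-k})^{-2cpq'}\lesssim1.$$

Equivalently, $v^{(q/q')\tau'+3k}\lesssim\epsilon^3$. This proves (5). ∎

**Proof of Theorem 3.3.** Write $C_B=\mathbf B^TC\mathbf B=S_B+\sigma_0^2I$, where $S_B=\mathbf B^T\mathbf X\Sigma\mathbf X^T\mathbf B$. By Fact 3, with probability at least $1-2/J$, the sample second moment of $\mathbf B^T\mathbf Y$ lies between $(1-\delta)^2C_B$ and $(1+\delta)^2C_B$ in the positive semidefinite order. For large $n$ we have $\delta\le0.1$, so $(1+\delta)^2/(1-\delta)^2\le1+5\delta$. On this event,

$$S_B+\delta\sigma_0^2I\ \preceq\ \tilde C\ \preceq\ (1+5\delta)S_B+6\delta\sigma_0^2I.\tag{7}$$

Let $\mathbf z_k=\mathbf B^T\mathbf x_k$. The bound on partial powers gives $S_B\succeq\gamma\mathbf z_k\mathbf z_k^T$. Hence $\mathbf z_k^T\tilde C^{-1}\mathbf z_k\le1/\gamma$, and every source lies in $\hat D$.

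Now let $r\in\hat D$, and let $\mathbf z=\mathbf B^T\mathbf x(r,m)$ for a minimizing $m$. Let $w$ be the component of $\mathbf z$ orthogonal to all the $\mathbf z_k$. By the Cauchy–Schwarz inequality and (7),

$$\|w\|^4=(w^T\mathbf z)^2\le(w^T\tilde Cw)(\mathbf z^T\tilde C^{-1}\mathbf z)\le6\delta\sigma_0^2\|w\|^2/\gamma.$$

Thus $\hat D\subset E(\mathcal V,\epsilon)$ for the projected map $\mathbf B\mathbf B^TU_n$, where $\mathcal V$ is spanned by the $\mathbf B\mathbf z_k$ and

$$\epsilon^2=6\delta\sigma_0^2/(\gamma n)=N^{-1+o(1)}.$$

It remains to check that the projected map satisfies the conditions. Condition (B1) is clear. The matrix $\int_{\mathcal O}U_nU_n^T$ has trace $O(n)$, so its discarded eigenvalues are $O(n/d_n)$. For the vector $w(P)$ of (B2), chosen linearly in $P$, the projection therefore changes $w(P)^TU_n$ by $O(\|P\|/\sqrt{d_n})$ in $L^2(\mathcal O)$. By interior estimates for harmonic functions, the same bound holds for its Taylor coefficients up to degree $M$, uniformly on $\Omega$. Since $d_n\to\infty$, the resulting map on $\mathcal H_M$ modulo constants is $I+o(1)$, and inverting it gives (B2).

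Theorem 3.2, applied with an exponent strictly between $\ell_K$ and $\ell$, now gives $|\hat D|\le N^{-3/(2\ell)}$ for large $n$. ∎
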